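# Hidden-State Q-Learning with Linear Function Approximation: The Exponential Cost of Bitwise Sensor Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, nearly sharply in the exponent, how many observations a network of agents needs to learn the optimal hidden-state Q-function of a POMDP with linear structure. The hidden process is a linear MDP whose features are affine in $d$ binary attributes. Each attribute is read independently through a known channel whose two output laws have overlap $\delta\le 1/2$; for example, it is missing with probability $\delta$. Fix the discount factor, the excitation constants and a bound (at least four) on the number of features. For $A\ge4$ actions and accuracy $\varepsilon$ with $\delta/\varepsilon\ge C\log^3(A/\varepsilon)$, we prove that the logarithm of the sample complexity, in the worst case over $d$, is of order $\delta\sqrt A/\varepsilon$, up to a factor $\log^3A$. With an exact sensor the complexity is polynomial. The upper bound is achieved by a decentralized algorithm that uses neither a belief filter nor a transition model. The lower bound applies to every algorithm, already with four features and Bernoulli rewards.**

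## I. Introduction

Function approximation is meant to make the cost of reinforcement learning depend on the number of features instead of the number of states. For fully observed linear MDPs it does so, with polynomial sample complexity [2], [3].

Stanković, Beko and Stanković [1] bring this approach to networks of agents acting in partially observable Markov decision processes (POMDPs). Each agent identifies a hidden Markov model, runs a belief filter, and learns a linear approximation of the optimal Q-function of the *hidden* state. This function defines the belief-averaged control rule of [4]. It is also the required object when a policy is learned from noisy records and then applied with accurate measurements (cf. [5]).

The analysis in [1] is asymptotic, and the identified model grows with the state space. This leaves open the question that motivates the approach: *does linear function approximation retain its statistical advantage when the state is hidden?*

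We answer it in a favorable setting. The linear model is exact, the sensor is known, and the features have bounded unbiased estimates. Linear regression remains easy under such noise [6]. The only new difficulty is the maximum in the Bellman equation.

Let $A$ be the number of actions and $\delta\le1/2$ the overlap of the channel that reads each state bit. For linear MDPs with features affine in the bits and a fixed discount factor, we obtain:

a) a decentralized algorithm whose sample size, under persistent excitation, does not depend on the number of states (Theorem 1);

b) an exponential lower bound for every algorithm and every such channel with $\delta>0$, when $A\ge4$, the state space is large and $\varepsilon$ is small enough (Theorem 2);

c) as a consequence, with the number of features and the excitation constants fixed and $\delta/\varepsilon\ge C\log^3(A/\varepsilon)$, the bounds
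$$c\,\frac{\delta\sqrt A}{\varepsilon\log^3A}\le\log n^*\le C\,\frac{\delta\sqrt A}{\varepsilon}\tag{1}$$
on the worst-case sample complexity $n^*$ (Corollary 1);

d) an example showing that learning an optimal *output-feedback* policy admits no bound independent of the number of states (Section VI).

Guarantees for tabular POMDPs depend on the number of states and on the conditioning of the sensor [7], [8]; see [9] for recent results on kernel recovery. Both quantities are exponential in the number of bits here. Bounds free of the number of states are known under further structure, such as deterministic hidden dynamics with an action gap [10], or low-rank dynamics with states revealed in hindsight [11]. The exponential lower bounds of [12], [13] use misspecification or failure of Bellman completeness. Neither occurs in our setting.

The closest earlier work is statistical. Logarithmic rates for nonsmooth functionals, and the moment-matching method, come from [14], [15]; see [16] for binomial mixtures. For fixed $A$, our rate is a discrete relative of these results. Population recovery [17], [18] treats the expected maximum of individual bits. At fixed accuracy its cost is independent of the dimension under erasures, and exponential in the cube root of the dimension under bit flips. We show that the maximum of affine functions has a square-root exponent, even under erasures. Tools borrowed from query complexity are credited where they are used.

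Throughout, $c$ and $C$ denote positive absolute constants unless stated otherwise.

## II. Problem Definition

### A. General Setting

Each of $N$ agents interacts with an independent copy of one POMDP, as in the parallel configuration of [1, Remark 1]. The state space is $\mathcal S=\{0,1\}^d$, there are $A\ge2$ actions, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Given a state $x$ and an action $a$, the reward $R\in[0,1]$ and the next state $x'$ are drawn independently of the past.

An agent sees its rewards and one reading $y=(y_1,\dots,y_d)$ of each state. Given $x$, the $y_j$ are independent of each other and of the past, and $y_j$ has law $W_{x_j}$. Here $W_0,W_1$ are known laws on a finite alphabet.

(A1) The *overlap* $\delta=\sum_b\min\{W_0(b),W_1(b)\}$ is at most $1/2$.

Erasing each bit with probability $\delta$ and flipping it with probability $\delta/2$ are two examples.

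(A2) The known features $\phi(x,a)\in\mathbb R^p$ are affine in $x$, and $\|\phi(x,a)\|_2\le1$. For unknown vectors $\theta^r,\psi(x')\in\mathbb R^p$,
$$E\{R|x,a\}=\phi(x,a)^T\theta^r,\qquad P(x'|x,a)=\phi(x,a)^T\psi(x').$$

### B. Performance Criteria

Let $\mathcal T$ be the Bellman optimality operator of the hidden MDP, with fixed point $Q^*$, and let $V^*=\max_aQ^*$. By (A2), $Q^*$ is linear in $\phi$, so its projected Bellman error, the criterion of [1], is zero. We consider two goals, each to be met with probability at least $2/3$:

(G1) find $\theta$ with $\max_{x,a}|\phi(x,a)^T\theta-Q^*(x,a)|\le\varepsilon$;

(G2) find a stationary state-feedback policy $\pi$ with $V^\pi\ge V^*-\varepsilon$ at every state.

The sample size $n$ is the total number of transitions of all agents. For agents with different tasks, the upper bound below applies to each task separately. The lower bound persists because identical tasks are a special case.

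## III. Estimation of Hidden-State Functions

### A. Unbiased Estimates

Let $\mathcal B=\{b:W_1(b)>W_0(b)\}$. Then $W_0(\mathcal B)+W_1(\mathcal B^c)=\delta$. Put
$$z_j=\frac{1\{y_j\in\mathcal B\}-W_0(\mathcal B)}{1-\delta}.$$
Given $x$, the $z_j$ are independent, with means $x_j$, variances at most $4\delta$, and values in $[-2\delta,1+2\delta]$. For a function $f$ on $\mathcal S$, let $\tilde f(y)$ be its multilinear extension evaluated at $z$. The map $f\mapsto\tilde f$ is linear, and $E\{\tilde f(y)|x\}=f(x)$.

*Lemma 1:* Let (A1) hold.

a) $|\tilde f|\le e^{4\delta d}\max|f|$.

b) If $f(x)=\exp(i\sum_jt_jx_j)$ with real $t_j$, then $E\{|\tilde f|^2|x\}\le\exp(8\delta\sum_j|t_j|)$.

c) If $f,g$ are real, affine and bounded by 1 on $\mathcal S$, then $|\tilde f|\le3$ and $|\widetilde{fg}|\le9$.

*Proof:* a) We have $|\tilde f|\le\max|f|\prod_j(|z_j|+|1-z_j|)$, and each factor is at most $1+4\delta$.

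b) Here $\tilde f=\prod_j(1+(e^{it_j}-1)z_j)$. The $j$th factor has a mean of modulus one and variance at most $4\delta\min\{t_j^2,4\}\le8\delta|t_j|$.

c) In the variables $2x_j-1$, the absolute coefficients of $f$ and of $g$ sum to at most 1. The same holds for the multilinear form of $fg$, which has degree at most two. Finally, $|2z_j-1|\le3$. ∎

### B. Approximation of the Maximum

By Lemma 1b), low frequencies can be estimated at a cost independent of $d$. We therefore approximate the maximum using low frequencies.

For a trigonometric polynomial $f(u)=\sum_{\omega\in\mathbb Z^A}c_\omega e^{i\pi\omega^Tu}$, write
$$\deg f=\max\{\|\omega\|_1:c_\omega\ne0\},\qquad |f|_*=\sum_\omega|c_\omega|.$$
Then $\deg(fg)\le\deg f+\deg g$ and $|fg|_*\le|f|_*|g|_*$.

*Lemma 2:* For $0<\eta\le1/2$ there is a real trigonometric polynomial $M$ with $|M(u)-\max_au_a|\le\eta$ on $[0,1]^A$ and
$$\deg M\le\frac{C\sqrt A}{\eta},\qquad \log|M|_*\le C\min\Big\{\sqrt A\log^3\frac1\eta,\ A\log\frac A\eta\Big\}.$$

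*Proof:* *Step 1: one coordinate.* Fix $0\le t<t+w\le1$. Call a trigonometric polynomial $f$ a *test of size $s$* if it takes values in $[0,1]$ everywhere, $\deg f\le s/w$, and $\log(2+|f|_*)\le s\log(2/w)$.

Tests can be amplified. For constants $b_0<b_1$, the probability that a binomial variable with parameters $(r,f)$ exceeds $r(b_0+b_1)/2$ is a test of size $Crs$, since its norm is at most $(1+2|f|_*)^r$. By Hoeffding's inequality, it is at most $e^{-cr}$ where $f\le b_0$ and at least $1-e^{-cr}$ where $f\ge b_1$.

Take the Fejér mean of order $\lceil C/w\rceil$ of the 2-periodic indicator of $[t+w/2,3/2]$. It is a one-variable test of size $C$, at most $1/4$ on $[0,t]$ and at least $3/4$ on $[t+w,1]$. Amplification gives tests $h_k$, $k\ge0$, of size $C(k+1)$ such that
$$h_k\le e_k\ \text{ on }[0,t],\qquad h_k\ge1-e_k\ \text{ on }[t+w,1],\qquad e_k=2^{-k}/40.$$

*Step 2: all coordinates.* We use a polynomial form of the search recursion of Høyer, Mosca and de Wolf [19]:
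$$q_{0,a}=\frac{h_0(u_a)}A,\qquad P_k=\sum_aq_{k,a},\qquad q_{k+1,a}=(3-4P_k)^2q_{k,a}h_{k+1}(u_a).$$
The map $P\mapsto P(3-4P)^2$ sends $[0,1]$ into itself, so all $P_k$ lie in $[0,1]$. With $k_1=\lceil\log_9A\rceil$, put
$$\tau=1-\prod_{k=0}^{k_1}(1-P_k).$$

Let $u\in[0,1]^A$. If $\max_au_a\le t$, then $P_k\le e_k$, so $\tau\le1/20$.

If some $u_a\ge t+w$, then $\sum_{k\le k_1}P_k>1/8$. Indeed, otherwise
$$P_{k_1}\ge q_{k_1,a}\ge\frac{9^{k_1}}A\prod_{k\le k_1}(1-e_k)\prod_{k<k_1}\Big(1-\frac{4P_k}3\Big)^2\ge\frac{19}{20}\cdot\frac23,$$
a contradiction. Thus $\tau\ge1-e^{-1/8}>1/9$ in this case.

Let $s_k$ be the larger of $w\max_a\deg q_{k,a}$ and $\log(2+\sum_a|q_{k,a}|_*)/\log(2/w)$. The recursion gives $s_0\le C$ and $s_{k+1}\le3s_k+C(k+1)$, hence $s_k\le C3^k$. Therefore $\tau$ has size $C\sqrt A$. After amplification, a test of size $Cr\sqrt A$ separates the two cases with error at most $4^{-r}$.

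*Step 3: interval search.* Put $w_j=(2/3)^j$, and let $J$ be the first index with $w_J\le\eta/2$. Start from $[0,1]$. At level $j<J$, with current interval $[b,b+w_j]$, take the amplified test with
$$t=b+w_j/3,\qquad w=w_j/3,\qquad r=J-j.$$
This allocation of errors is familiar from phase estimation [20]. With probability equal to the value of the test, keep the upper two thirds of the interval. Otherwise keep the lower two thirds.

Let $M(u)$ be the expected left endpoint of the final interval. It is a trigonometric polynomial with values in $[0,1]$ everywhere.

The interval first loses $\max_au_a$ at level $j$ with probability at most $4^{-(J-j)}$, and the final error is then at most $w_j$. Hence
$$|M(u)-\max_au_a|\le w_J\sum_{l\ge0}(3/8)^l\le\eta.$$
Moreover,
$$\deg M\le C\sqrt A\sum_{j<J}\frac{J-j}{w_j}\le\frac{C\sqrt A}\eta .$$
Summing over the $2^J$ search paths gives
$$\log|M|_*\le J\log2+C\sqrt A\sum_{j<J}(J-j)\log\frac6{w_j}\le C\sqrt A\log^3\frac1\eta.$$
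Finally, $M$ has at most $(2\deg M+1)^A$ nonzero coefficients, each of modulus at most 1. This gives the other bound. ∎

## IV. Algorithm

### A. Algorithm Derivation

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/(12H^2)$ and
$$\Gamma=\min\Big\{\delta d,\ \ \frac{\delta\sqrt A}\eta+\sqrt A\log^3\frac1\eta,\ \ \frac{\delta\sqrt A}\eta+A\log\frac A\eta\Big\}.\tag{2}$$

Suppose that $Q_\theta=\phi^T\theta$ takes values in $[-1,H+1]$. Then $u_a(x)=(Q_\theta(x,a)+1)/(3H)$ is affine with values in $[0,1]$. Let $f(x)=\max_au_a(x)$ if the first term attains the minimum in (2), and $f(x)=M(u(x))$ otherwise. Define
$$G_\theta(y)=3H\tilde f(y)-1.$$

The absolute slopes of each $u_a$ sum to at most 1. Those of $\pi\omega^Tu$ therefore sum to at most $\pi\|\omega\|_1$. When $f=M\circ u$, Lemma 1b) and Minkowski's inequality bound the conditional $L^2$ norm of $\tilde f$ by $|M|_*e^{4\pi\delta\deg M}$. In the other case Lemma 1a) applies. Consequently, for every $x$,
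$$\big|E\{G_\theta|x\}-\max_aQ_\theta(x,a)\big|\le\frac{\varepsilon}{4H},\qquad E\{G_\theta^2|x\}\le CH^2e^{C\Gamma}.\tag{3}$$

### B. Network Iteration

(A3) Each agent chooses actions with known probabilities $\pi_t(a)\ge\pi_0/A$, where $\pi_0>0$. These may depend on its own observed history.

We combine fitted Q-iteration [21] with corrected moments as in [6]. Start from $\theta_0=0$. In round $k$, the agents collect $n_0$ new transitions $(y,a,R,y')$ in total. Each participating agent discards $L+1$ transitions, with $L$ as in (A4) below, and then contributes a consecutive run of prescribed length. With $\rho=1/(A\pi_t(a))$, the network computes
$$\hat\Sigma=\frac1{n_0}\sum\rho\,\widetilde{\phi\phi^T}(y,a),\qquad \hat b=\frac1{n_0}\sum\rho\,\tilde\phi(y,a)\big(R+\gamma G_{\theta_k}(y')\big),$$
$$\theta_{k+1}=\hat\Sigma^{-1}\hat b.\tag{4}$$
If the update is undefined, the algorithm stops with an arbitrary output.

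Only local sums are exchanged, which takes finitely many communication steps per round on a strongly connected graph.

## V. Sample Complexity Analysis

### A. Upper Bound

Let $\Sigma(x)=A^{-1}\sum_a\phi(x,a)\phi(x,a)^T$. Let $\mathcal H_t$ be generated by all variables before time $t$ and by the states at time $t$, but not their readings.

(A4) For some $L\ge1$ and $\lambda>0$, every agent's trajectory satisfies $E\{\Sigma(x_{t+L})|\mathcal H_t\}\succeq\lambda I$ for all $t$.

*Theorem 1:* Let (A1)–(A4) hold. Run (4) for $K=\lceil H\log(2H/\varepsilon)\rceil$ rounds with
$$n_0=\Big\lceil\frac{CKLp^2H^4}{\pi_0^2\lambda^3\varepsilon^2}\,e^{C\Gamma}\Big\rceil,$$
using at most $K(L+2)n_0$ transitions. With probability at least $2/3$, $\|Q_{\theta_K}-Q^*\|_\infty\le\varepsilon$ and the greedy policy of $Q_{\theta_K}$ is $2H\varepsilon$-optimal.

*Proof:* Condition on the past at the start of round $k$, and suppose that $Q_{\theta_k}$ takes values in $[-1,H+1]$. Put
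$$\bar\theta=\theta^r+\gamma\sum_{x'}\psi(x')E\{G_{\theta_k}|x'\}.$$
By (A2) and (3), $\|Q_{\bar\theta}-\mathcal TQ_{\theta_k}\|_\infty\le\varepsilon/(4H)$. In particular $|Q_{\bar\theta}|\le CH$, so (A4) gives $\|\bar\theta\|^2\le CH^2/\lambda$.

The weight $\rho$ cancels the dependence of the action on the reading. Thus, given $\mathcal H_t$, the time-$t$ summands of $\hat\Sigma$ and $\hat b$ have means $\Sigma(x_t)$ and $\Sigma(x_t)\bar\theta$.

It follows that the summands of $\hat b-\hat\Sigma\bar\theta$ have mean zero given $\mathcal H_t$. They are $\mathcal H_{t+2}$-measurable, so they are orthogonal at time distance two or more. Summands of different agents are independent. Lemma 1c) and (3) yield
$$E\|\hat b-\hat\Sigma\bar\theta\|^2\le\frac{Cp^2H^2e^{C\Gamma}}{\pi_0^2\lambda n_0}.$$

Let $\bar\Sigma\succeq\lambda I$ be the average of $E\{\Sigma(x_t)|\mathcal H_{t-L}\}$ over the transitions used. The summands of $\hat\Sigma-\bar\Sigma$ are centered and orthogonal at time distance greater than $L$. Hence
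$$E\|\hat\Sigma-\bar\Sigma\|_F^2\le\frac{CLp^2}{\pi_0^2n_0}.$$

By Chebyshev's inequality, with probability at least $1-1/(3K)$,
$$\hat\Sigma\succeq\frac\lambda2I,\qquad\|\hat b-\hat\Sigma\bar\theta\|\le\frac{\lambda\varepsilon}{8H}.$$
On this event $\|\theta_{k+1}-\bar\theta\|\le\varepsilon/(4H)$, and so
$$\|Q_{\theta_{k+1}}-\mathcal TQ_{\theta_k}\|_\infty\le\frac{\varepsilon}{2H}.$$

As long as these events occur, contraction gives $\|Q_{\theta_k}-\mathcal T^k0\|_\infty\le\varepsilon/2$. Since $0\le\mathcal T^k0\le H$, the range condition is preserved. A union bound and $\gamma^KH\le\varepsilon/2$ prove the first assertion. The second is the standard loss bound for greedy policies. ∎

### B. Indistinguishable State Laws

We construct two state laws with different expected maxima and almost identical readings. We first treat one block of $m$ bits, with $m\ge2$ even, and write $j(x)=\sum_lx_l-m/2$.

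Let $\mathcal W$ be the channel that returns the reading of the block together with the exact value of one uniformly chosen bit. The extra bit will account for the reward. We write $\|\cdot\|_1$ for the total absolute mass of a measure.

*Lemma 3:* For an integer $k\ge2$ and a suitable absolute constant $C_0$, put
$$\varrho=C_0k^{11}2^{-k},\qquad\zeta=(m+1)(2k+1)\exp\Big(-\frac{\delta(m-1)}{16\pi^2k^2}\Big).$$
If $\varrho,\zeta\le1/2$, there are probability laws $\nu_0,\nu_1$ on $\{0,1\}^m$ such that:

a) $\nu_0(j=0)=0$ and $\alpha:=\nu_1(j=0)\ge1/(4k)$;

b) $E\{(j+1)1\{j\ge1\}\}\le2\varrho$ under both laws;

c) $\|(\nu_1-\nu_0)\mathcal W\|_1\le4\zeta$.

*Proof:* We build a sequence that is nearly one at zero, nearly vanishes to the right of zero, and has no low frequencies.

Take the divided difference at the squares, a device used in [22]:
$$f_l=\frac{(-1)^k(k!)^2}{\prod_{0\le r\le k,\,r\ne l}(l^2-r^2)},\qquad 0\le l\le k.$$
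Then $f_0=1$, and $|f_l|=2(k!)^2/((k-l)!(k+l)!)\le2$ for $l\ge1$. For a smooth real function $g$, the mean value theorem for divided differences gives
$$\Big|\sum_lf_lg(l^2)\Big|\le k!\max_{[0,k^2]}|g^{(k)}|.\tag{5}$$

Fix a smooth even function $0\le\chi\le1$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. With $\vartheta=1/(2k)$, put
$$\kappa(t)=\frac1{2\pi}\int\chi(\omega/\vartheta)e^{i\omega t}d\omega,\qquad U(j)=\sum_lf_l\kappa(j+l^2).$$
Three integrations by parts give
$$|\kappa^{(k)}(t)|\le Ck^3\vartheta^{k+1}(1+\vartheta|t|)^{-3}.$$
Also $k!\vartheta^k\le2^{-k}$, and $1+\vartheta|j+t|\ge\vartheta(1+|j|)/(1+k^2)$ for $0\le t\le k^2$. Thus (5) yields $|U(j)|\le Ck^{11}2^{-k}(1+|j|)^{-3}$. We choose $C_0$ so that
$$\sum_{j\in\mathbb Z}(1+|j|)|U(j)|\le\varrho.\tag{6}$$

For integers $j$, define $F(j)=\sum_lf_l1\{j=-l^2\}-U(j)$. Then
$$F(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-\chi(\omega/\vartheta)\big)\Big(\sum_lf_le^{i\omega l^2}\Big)e^{i\omega j}d\omega.\tag{7}$$
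The integrand has modulus at most $2k+1$ and vanishes for $|\omega|\le1/(4k)$.

Consider the signed measure $\Lambda(x)=F(j(x))/\binom m{m/2}$. By (7), it is a superposition of the product measures $2^{-m}e^{i\omega j(x)}$. Splitting off the common part of $W_0$ and $W_1$ gives, for $|\omega|\le\pi$,
$$\big\|\tfrac12e^{-i\omega/2}W_0+\tfrac12e^{i\omega/2}W_1\big\|_1\le1-\delta+\delta\cos(\omega/2)\le e^{-\delta\omega^2/\pi^2}.$$
The revealed bit contributes a factor of at most 1, whatever its position. Since $2^m/\binom m{m/2}\le m+1$, we obtain $\|\Lambda\mathcal W\|_1\le\zeta$.

In particular, the total mass of $\Lambda$ has modulus at most $\zeta$. Subtract this mass at the all-zero string, where $j<0$. The resulting measure $\Lambda'$ has mass zero, and $\|\Lambda'\mathcal W\|_1\le2\zeta$.

The positive and negative parts of $\Lambda'$ have a common mass $Z$. The level $j$ carries absolute $\Lambda$-mass at most $|F(j)|$, and the level $j=0$ carries positive mass $1-U(0)\ge1/2$. Hence
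$$\tfrac12\le Z\le\tfrac12(2k+1+\varrho+\zeta)\le2k.$$
Let $\nu_1$ and $\nu_0$ be the positive and negative parts divided by $Z$. Then a) and c) hold, and b) follows from (6). ∎

Now let $A\ge4$ and $B=\lfloor A/2\rfloor-1\ge A/5$. Take $B$ blocks of $m$ bits. For $1\le a\le B$, let $u_a(x)$ be the fraction of ones in block $a$, and let $u_0=1/2-1/m$.

*Lemma 4:* There are absolute constants $c_0,C_1>0$ such that, if
$$\delta m\ge C_1\log^2A\,\log(Am),\tag{8}$$
then there are laws $\nu^+,\nu^-$ on $\{0,1\}^{Bm}$ with
$$E_{\nu^+}\max_{0\le a\le B}u_a-E_{\nu^-}\max_{0\le a\le B}u_a\ge\frac{c_0}m,\tag{9}$$
$$\|(\nu^+-\nu^-)\mathcal W^{\otimes B}\|_1\le\exp\Big(-\frac{c_0\delta m\sqrt A}{\log^3A}\Big).\tag{10}$$

*Proof:* Choose $k=\lceil C\log A\rceil$ so that $2B\varrho\le1/(32k)$. For $C_1$ large, (8) implies
$$8B\zeta\le\exp(-c\delta m/\log^2A).\tag{11}$$
Apply Lemma 3 and put $\nu_s=(1-s)\nu_0+s\nu_1$ for $0\le s\le1$. Let $\beta=\min\{1,\alpha B\}$. Then $\beta\ge c$ and $2B\varrho\le\beta/8$.

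Write $j_a$ for the value of $j$ on block $a$. We have
$$\max_{a\ge0}u_a=u_0+\frac1m\max_{a\ge1}(j_a+1)^+.$$
Let $g(s)$ be the expectation of $\max_{a\ge1}(j_a+1)^+$ under $\nu_s^{\otimes B}$. By Lemma 3a) and b),
$$0\le g(s)-g_0(s)\le\beta/8,\qquad g_0(s)=1-(1-\alpha s)^B.\tag{12}$$

We bound the degree needed to approximate $g_0$, following the argument of Nisan and Szegedy [23]. We have $0\le g_0\le\beta$, $g_0(0)=0$, and $g_0(s_0)\ge5\beta/8$ at $s_0=\beta/(\alpha B)\le1$. Suppose a polynomial of degree $D$ is within $\beta/8$ of $g_0$ on $[0,1]$. Its derivative is at least $3\beta/(8s_0)$ somewhere. By the Markov brothers' inequality, its derivative is at most $5\beta D^2/4$ everywhere on $[0,1]$. Hence $D^2\ge0.3\alpha B$.

Let $D\ge0$ now be the largest integer with $D^2<0.3\alpha B$, so that $D+1\ge c\sqrt{A/\log A}$. By the Hahn–Banach theorem, some signed measure on $[0,1]$ of norm one annihilates the polynomials of degree at most $D$ and gives $g_0$ an integral of at least $\beta/8$. Twice its positive and negative parts are probability measures $\mu^+$ and $\mu^-$. Put
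$$\nu^\pm=\int\nu_s^{\otimes B}\,d\mu^\pm(s).$$
By (12), $\int g\,d(\mu^+-\mu^-)\ge\beta/4-\beta/8$. This proves (9).

Finally, expand $(\nu_0+s(\nu_1-\nu_0))^{\otimes B}$ in powers of $s$. All powers up to $D$ cancel in $\nu^+-\nu^-$. By Lemma 3c), the left side of (10) is at most
$$\sum_{l>D}\binom Bl(4\zeta)^l\le(8B\zeta)^{D+1}.$$
Together with (11), this proves (10). ∎

### C. Lower Bound

*Theorem 2:* Let (A1) hold and $A\ge4$. Let $m$ be the largest even integer not exceeding
$$\min\Big\{\frac dA,\ \frac{c_0\gamma}{5\varepsilon}\Big\},$$
and suppose that $m\ge2$ and (8) holds. Then there are two POMDPs with the following properties.

a) They satisfy (A2) with the same four features and the same Bernoulli reward law. All transition probabilities are positive, and (A4) holds with $L=1$ and $\lambda=1/30$ under every behavior policy.

b) Any procedure that meets (G1) on both, or (G2) on both, needs
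$$n\ge\exp\Big(\frac{c_0\delta m\sqrt A}{\log^3A}\Big)$$
transitions, even if the agents pool their data and choose actions adaptively.

*Proof:* Use the first $Bm$ bits as in Lemma 4, and extend $\nu^\pm$ by zeros on the other bits. An action is a pair $(a,r)$, consisting of an *arm* $a\in\{0,\dots,B\}$ and a *route* $r\in\{1,2\}$. If $A$ is odd, duplicate one action. With $\mathbf e_1,\mathbf e_2$ the unit vectors of $\mathbb R^2$, put
$$\phi(x,(a,r))=\mathbf e_r\otimes(u_a(x),\,1-u_a(x))^T.$$

The reward is Bernoulli with mean $u_a(x)$. The law of the next state depends only on the route, and is one of
$$P^\pm=\tfrac12\nu^\pm+\tfrac12\nu^\circ.$$
Here $\nu^\circ$ is the equal mixture of the all-zero state, the all-one state and the uniform law. In the first POMDP, routes 1 and 2 lead to $P^+$ and $P^-$, respectively. In the second they are exchanged. The initial states are the same in both.

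Assumption (A2) and positivity are immediate. Each of the two constant strings has probability at least $1/6$ at every transition. Together they give $E\Sigma(x')\succeq BI/(6A)\succeq I/30$. This proves a).

In either POMDP, $V^*(x)$ equals $\max_au_a(x)$ plus a constant. By (9), for every state and arm, the route leading to $P^+$ has a Q-value larger than the other by at least
$$\frac{\gamma c_0}{2m}>2\varepsilon.$$
An output satisfying (G1) therefore ranks the routes correctly. A policy satisfying (G2) chooses the better route with probability above $1/2$ at every state. Either output identifies the POMDP. Since the procedure succeeds with probability $2/3$ on both, the two laws of its data must be at $\|\cdot\|_1$-distance at least $2/3$.

Give the procedure, with each new state, one uniformly chosen bit of every block. For $a\ge1$, the bit from block $a$ can serve as the reward of arm $a$. The reward of arm 0 carries no information. Each transition then supplies one fresh sample whose law depends only on the chosen route.

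For either route, the laws of this sample under the two POMDPs differ by at most the right side of (10). Coupling the experiments one transition at a time bounds the distance between the data laws by $n$ times that quantity. Because $P^\pm$ give $\nu^\pm$ weight $1/2$, this bound can be halved. Comparison with $2/3$ proves b). ∎

### D. Consequences

Fix $\gamma$, $p_0\ge4$, $L\ge1$ and $0<\lambda\le1/30$. Consider all problems with a given sensor that satisfy (A1), (A2) with $p\le p_0$, and (A4) under the uniform behavior policy. Let $n^*$ be the least sample size that suffices for (G1) on this class for all $d$, or the corresponding quantity for (G2).

*Corollary 1:* There are constants $c,C$, depending only on $\gamma,p_0,L,\lambda$, such that (1) holds whenever $A\ge4$, $\varepsilon<1$ and $\delta/\varepsilon\ge C\log^3(A/\varepsilon)$.

*Proof:* For the lower bound, take $d$ large in Theorem 2. Then $m$ is of order $1/\varepsilon$, and (8) holds. For the upper bound, use the second term of (2) in Theorem 1, with $\varepsilon/(2H)$ in place of $\varepsilon$ for (G2). The hypothesis absorbs the logarithmic terms and the polynomial prefactor. ∎

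*Remark 1:* For fixed $A\ge4$ and $\delta>0$, the best worst-case error is thus of exact order $\delta/\log n$ as $n\to\infty$.

Dependence on the state space also returns at modest accuracy. Take $A=4$, $\varepsilon=c_0\gamma/(5d)$ and $\delta d\ge C\log d$. With the constants of Corollary 1 fixed, the two theorems give sample complexity $|\mathcal S|^{\Theta(\delta)}$. For $\delta=0$, Theorem 1 gives a polynomial in $\log|\mathcal S|$. There is no conflict with [1], whose result is asymptotic for a fixed model.

*Remark 2:* Parallel agents and shared measurements have very different effects. Fix $A\ge4$ and an erasure probability $\delta>0$. Any number of agents on independent copies need $e^{c\delta/\varepsilon}$ transitions in total for small $\varepsilon$. If instead $r$ agents read the *same* state independently and pool their readings, the erasure probability becomes $\delta^r$. By the third term of (2), $r\ge\log(1/\varepsilon)/\log(1/\delta)$ restores sample complexity polynomial in $1/\varepsilon$.

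*Remark 3:* These results concern samples, not arithmetic cost. We have not removed the factor $\log^3A$, determined the sharp dependence on $\gamma$, or matched the bounds outside the stated ranges.

## VI. Example: Output Feedback

The two routes in Theorem 2 are nearly equally good for a controller that keeps the noisy sensor. One might therefore hope to avoid the exponential cost by learning an optimal output-feedback policy directly. A standard memorization argument shows that this goal has no bound independent of $|\mathcal S|$.

*Proposition 1:* Fix $\gamma$ and an erasure probability $0<\delta\le1/2$. Let $d$ be large enough, and put $\ell=\lfloor2^{(d-1)/4}\rfloor$. For every procedure that returns an output-feedback policy after $n\le\ell/4$ transitions, there is a POMDP on which the expected value of that policy is at least $\delta/5$ below the output-feedback optimum. The POMDP satisfies (A2) and (A4) with $A=p=2$, $L=1$ and $\lambda=1/2$.

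*Proof:* Draw a list of $\ell$ independent uniform strings. Let all states, including the initial ones, be independent uniform draws from the list. For $a\in\{0,1\}$, let the reward be $1\{a=x_1\}$, and put $\phi(x,a)=(1\{a=x_1\},1\{a\ne x_1\})^T$. Then (A2) holds and $\Sigma(x)=I/2$.

A controller that knows the list can act on any entry consistent with its reading. Averaged over lists, it errs at a given step with probability at most $\ell(3/4)^{d-1}$, which tends to zero. Its average value is therefore $H-o(1)$.

The learner has encountered at most $2n\le\ell/2$ entries. With probability at least $\delta/2$, the first state at deployment is a new entry whose first bit is erased. That bit is then fair and independent of everything observed. The learner's average value is thus at most $H-\delta/4$, and some list gives the stated gap. ∎

## References

[1] M. S. Stanković, M. Beko, and S. S. Stanković, "Decentralized multi-agent multi-task Q-learning with function approximation for POMDPs," in *Proc. IEEE Conf. Decision and Control*, 2024.

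[2] L. Yang and M. Wang, "Sample-optimal parametric Q-learning using linearly additive features," in *Proc. ICML*, 2019.

[3] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan, "Provably efficient reinforcement learning with linear function approximation," in *Proc. COLT*, 2020.

[4] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling, "Learning policies for partially observable environments: Scaling up," in *Proc. ICML*, 1995.

[5] D. Spicker and M. P. Wallace, "Measurement error and precision medicine: Error-prone tailoring covariates in dynamic treatment regimes," *Statistics in Medicine*, vol. 39, 2020.

[6] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Ann. Statist.*, vol. 40, 2012.

[7] C. Jin, S. M. Kakade, A. Krishnamurthy, and Q. Liu, "Sample-efficient reinforcement learning of undercomplete POMDPs," in *Proc. NeurIPS*, 2020.

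[8] A. Russo, A. M. Metelli, and M. Restelli, "Achieving $\widetilde{\mathcal O}(\sqrt T)$ regret in average-reward POMDPs with known observation models," in *Proc. AISTATS*, 2025.

[9] J. Zhang, S. Amin, J. Zhang, and P. Jaillet, "From likelihood convergence to parameter convergence in POMDPs," *arXiv:2611.12575*, 2026.

[10] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, and W. Sun, "Computationally efficient PAC RL in POMDPs with latent determinism and conditional embeddings," in *Proc. ICML*, 2023.

[11] J. N. Lee, A. Agarwal, C. Dann, and T. Zhang, "Learning in POMDPs is sample-efficient with hindsight observability," in *Proc. ICML*, 2023.

[12] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" in *Proc. ICLR*, 2020.

[13] R. Wang, D. P. Foster, and S. M. Kakade, "What are the statistical limits of offline RL with linear function approximation?" in *Proc. ICLR*, 2021.

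[14] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[15] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[16] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, "Maximum likelihood estimation for learning populations of parameters," in *Proc. ICML*, 2019.

[17] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[18] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory of Computing*, vol. 16, 2020.

[19] P. Høyer, M. Mosca, and R. de Wolf, "Quantum search on bounded-error inputs," in *Proc. ICALP*, 2003.

[20] B. L. Higgins *et al.*, "Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements," *New J. Phys.*, vol. 11, 2009.

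[21] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Machine Learning Research*, vol. 9, 2008.

[22] R. Špalek, "A dual polynomial for OR," *arXiv:0803.4516*, 2008.

[23] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.
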